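# Iterative optimization of segmentation and color histograms takes Θ(n² log n) steps in the worst case

Claude

*Autonomous unpublished manuscript*

**Abstract**

The joint energy of a binary segmentation and two color histograms is usually minimized by alternating graph cuts with histogram updates, as in GrabCut. Vicente, Kolmogorov and Rother strengthened this EM-style procedure to a semi-global method, whose parameter $\alpha$ interpolates between an EM step ($\alpha=0$) and global minimization ($\alpha=1$). We determine the worst-case number of iterations of these methods when each step is solved exactly. For $n$ pixels and every $\alpha<1$ it is $\Theta(n^2\log n)$, with constants independent of $\alpha$. The upper bound holds for any number of bins and arbitrary nonnegative edge weights. The lower bound is attained on the 8-connected grid with $O(\log n)$ bins, using suitably chosen seeds, initialization and weights; the weights depend on $\alpha$. Thus no choice of $\alpha<1$ improves the worst case of EM by more than a constant factor, even when dual decomposition solves every step with no duality gap.

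## 1. Introduction

In interactive segmentation the appearance of the object is often unknown and has to be estimated together with its support. With histogram models this is an NP-hard problem. Vicente, Kolmogorov and Rother [13] compare three ways to attack it:

- *EM-style iteration* [9] fixes the histograms, computes a minimum cut, refits the histograms and repeats.
- *Dual decomposition* eliminates the histograms and bounds the remaining higher-order energy from below. It often certifies a global minimum, but can fail.
- *Semi-global iteration* repeatedly minimizes a mixture of the true energy, with weight $\alpha$, and the EM bound, with weight $1-\alpha$.

An exact semi-global step ends at an energy no higher than an EM step from the same segmentation [13, Lemma 5.1]. For $\alpha=1$, one step finishes the job. One might therefore hope that the worst-case number of iterations falls as $\alpha$ approaches 1.

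We show that it does not. For every $\alpha\in[0,1)$, even one depending on the number of pixels $n$, the longest run of exact, energy-decreasing steps has length $\Theta(n^2\log n)$. To our knowledge both bounds are new already for EM. The upper bound says that EM with histograms stops after $O(n^2\log n)$ maxflow computations, however large or finely tuned the weights are. The lower bound uses freely chosen nonnegative weights, rather than a particular contrast formula.

Sec. 2 defines the methods and reviews earlier work. Sec. 3 proves the upper bound. In sec. 4 we build images on which the methods simulate a chain of counters, and in sec. 5 we choose the counters so that the two bounds meet.

## 2. Problem formulation

Let $V$ be a set of $n\ge2$ pixels with neighboring pairs $N$ and weights $w_{pq}\ge 0$. Some pixels, called *seeds*, may have prescribed labels. A segmentation is a labeling $\boldsymbol x\in\{0,1\}^V$ that respects the seeds, with 1 denoting foreground. Its boundary cost is
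$$P(\boldsymbol x)=\sum_{(p,q)\in N}w_{pq}|x_p-x_q|.$$
Logarithms are natural.

**Color modeling** The pixels are partitioned into $K$ bins of sizes $n_k\ge1$. Let $n_k^s$ be the number of pixels in bin $k$ with label $s$, and let $n^s=\sum_k n^s_k$. For distributions $\theta=(\theta^0,\theta^1)$ over the bins, the energy is
$$E(\boldsymbol x,\theta)=P(\boldsymbol x)-\sum_{s,k}n_k^s\log\theta_k^s .$$
It is minimized over $\theta$ by the empirical histograms $\theta^s_k(\boldsymbol x)=n^s_k/n^s$. As in [13], substituting them gives
$$E(\boldsymbol x)=P(\boldsymbol x)+\sum_k h_k(n_k^1)+h(n^1),\tag{1}$$
where $h_k(u)=-g(u)-g(n_k-u)$, $h(u)=g(u)+g(n-u)$ and $g(u)=u\log u$. The functions $h_k$ are concave. The function $h$ is convex, with its minimum at $n/2$.

**Optimization** Fix $\alpha\in[0,1)$ and put $\beta=1-\alpha$. From a current segmentation $\bar{\boldsymbol x}$, the semi-global method minimizes
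$$\bar E(\boldsymbol x)=\alpha E(\boldsymbol x)+\beta E(\boldsymbol x,\theta(\bar{\boldsymbol x}))=E(\boldsymbol x)+\beta D(\boldsymbol x,\bar{\boldsymbol x}),\tag{2}$$
where
$$D(\boldsymbol x,\bar{\boldsymbol x})=\sum_s n^s(\boldsymbol x)\,\mathrm{KL}\big(\theta^s(\boldsymbol x)\,\|\,\theta^s(\bar{\boldsymbol x})\big)\in[0,\infty].$$
An *$\alpha$-run of length $T$* is a sequence $\boldsymbol x^0,\dots,\boldsymbol x^T$ of segmentations, each with two nonempty segments, such that $\boldsymbol x^{t+1}$ minimizes (2) for $\bar{\boldsymbol x}=\boldsymbol x^t$ and $E(\boldsymbol x^{t+1})<E(\boldsymbol x^t)$. Ties may be broken arbitrarily. The 0-runs are the runs of EM.

For $\alpha>0$, dual decomposition splits (2) into the submodular part $\bar E-\alpha h(n^1)$ and the part $\alpha h(n^1)$. If one segmentation minimizes both parts, the dual bound is tight already with zero multipliers. We then call the step *certified*.

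**Related work** Counting possible histograms bounds the length of a run by $O(\prod_k(n_k+1))$, which can be exponential in $K$. Tang et al. interpret the EM procedure as bound optimization [10] and as a regularized probabilistic $k$-means method [11]. Equation (2) is a Kullback proximal step in the spirit of [2]. For difference-of-convex iterations, general convergence rates depend on a tolerance and on the initial energy gap [3], and slow examples are known for specially designed continuous functions [4]. These results do not give bounds in terms of $n$ alone.

For ordinary $k$-means, Har-Peled and Sadri [6] obtain polynomial bounds on bounded integer grids by charging each iteration to the movement of a center. Our upper bound starts from the same idea. Arthur and Vassilvitskii [1] and Vattani [12] give superpolynomial and exponential lower bounds, using many clusters and gadgets that restart one another. We borrow the principle of restarting, but have only two segments and must lose only a constant factor over all levels together. We also use Ishikawa's encoding of integer variables by chains of nodes [7], and the doubling of variables from roof duality [5, 8].

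## 3. An upper bound on the number of iterations

**Theorem 3.1.** *For every $\alpha\in[0,1)$ and every instance with $n$ pixels, all $\alpha$-runs have length $O(n^2\log n)$. The implied constant is absolute.*

Fix a run, and call $D_t=D(\boldsymbol x^{t+1},\boldsymbol x^t)$ the *cost* of step $t$.

**Lemma 3.2.** *For $t<t'$,*
$$\sum_{t<i<t'}D_i\;\le\;\frac{E(\boldsymbol x^{t+1})-E(\boldsymbol x^{t'})}{\beta}\;\le\; D(\boldsymbol x^{t'},\boldsymbol x^t)\;\le\; n\log n .$$
*In particular, $\theta(\boldsymbol x^{t'})\ne\theta(\boldsymbol x^t)$ if $t'\ge t+2$.*

*Proof.* Comparing $\boldsymbol x^{i+1}$ with $\boldsymbol x^i$ in step $i$ gives $\beta D_i\le E(\boldsymbol x^i)-E(\boldsymbol x^{i+1})$. Summing proves the first inequality. Comparing $\boldsymbol x^{t+1}$ with $\boldsymbol x^{t'}$ in step $t$ proves the second. All $D_i$ are finite, so a zero histogram entry stays zero. Positive entries are at least $1/n$, which proves the third. The last claim follows because the energy decreases strictly. □

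If every step cost $\Omega(1/n)$, the theorem would follow. A step can be much cheaper when the foreground and background histograms nearly coincide. To handle this case, put $\pi_k=n_k/n$ and define
$$\chi(\boldsymbol x)=\sum_k\frac{(\theta^1_k(\boldsymbol x)-\theta^0_k(\boldsymbol x))^2}{\pi_k},\qquad M_Q=\sum_{k:\ \pi_k\le 1/(4Q)}\pi_k\quad(Q=1,2,\dots).$$
Since $\pi_k$ lies between $\theta^0_k$ and $\theta^1_k$,
$$\sum_k(\theta^s_k(\boldsymbol x)-\pi_k)^2/\pi_k\le\chi(\boldsymbol x)\qquad(s=0,1).\tag{3}$$
We write $\mathrm{kl}(a,b)=a\log(a/b)-a+b$, with $\mathrm{kl}(0,0)=0$, and use the standard estimates
$$\frac{(a-b)^2}{2\max(a,b)}\le \mathrm{kl}(a,b)\le\frac{(a-b)^2}{b}.\tag{4}$$

The next two lemmas show that small bins have two opposing effects. They raise the cost of each cheap step, and they raise the total cost available to such steps.

**Lemma 3.3.** *Suppose $0<D_t<1/(64n)$. Let $Q=|n^1(\boldsymbol x^{t+1})-n^1(\boldsymbol x^t)|$ and $\chi=\chi(\boldsymbol x^t)$. Then*
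$$Q\ge1,\qquad \chi<\frac1{16Q^2},\qquad D_t\ge\frac{Q^2\max(\chi,M_Q)}{4n}.$$

*Proof.* Let $\theta=\theta(\boldsymbol x^t)$, and let $\tilde n^s_k,\tilde n^s$ be the counts of $\boldsymbol x^{t+1}$. Then
$$D_t=\sum_{s,k}\mathrm{kl}(\tilde n^s_k,\ \tilde n^s\theta^s_k),\qquad \tilde n^s\theta^s_k=n^s_k(\boldsymbol x^t)\pm Q\theta^s_k.\tag{5}$$
If $Q=0$, all arguments in (5) are integers in $[0,n]$. A positive cost is then at least $1/(2n)$ by (4). Hence $Q\ge1$.

Put $\delta_k=\theta^1_k-\theta^0_k$ and $y=Q\sqrt\chi$, so that $Q|\delta_k|\le y\le n_ky$. The log-sum inequality and (4) give
$$D_t\ge\sum_k\mathrm{kl}(n_k,\ n_k\pm Q\delta_k)\ge\frac{y^2}{2n(1+y)}\ge\frac{\min(1,y^2)}{4n}.$$
Thus $y^2<1/16$ and $D_t\ge Q^2\chi/(4n)$.

Now take a bin with $\pi_k\le1/(4Q)$, and choose $s$ with $\theta^s_k\ge\pi_k$. By (3), $\theta^s_k\le\pi_k+\sqrt\chi\le1/(2Q)$. Therefore $\tilde n^s\theta^s_k$ is at most $2n_k$ and has distance at least $Q\pi_k$ from every integer. Its term in (5) is at least $Q^2\pi_k^2/(4n_k)=Q^2\pi_k/(4n)$. Summing over these bins gives $D_t\ge Q^2M_Q/(4n)$. □

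**Lemma 3.4.** *If $t<t'$ and $\chi(\boldsymbol x^t),\chi(\boldsymbol x^{t'})\le\tau\le1/(16Q)$, then*
$$D(\boldsymbol x^{t'},\boldsymbol x^t)\le n\left(12\tau+3\sqrt{\tau M_Q}\,\log n\right).$$

*Proof.* Fix $s$, and let $a=\theta^s(\boldsymbol x^{t'})$, $b=\theta^s(\boldsymbol x^t)$ and $Z=\{k:b_k<\pi_k/2\}$. By (3) and (4),
$$\sum_{k\notin Z}\mathrm{kl}(a_k,b_k)\le2\sum_k(a_k-b_k)^2/\pi_k\le8\tau .$$
Inequality (3) also gives $\pi(Z)\le4\tau\le1/(4Q)$. Every bin of $Z$ is therefore counted in $M_Q$, so $\pi(Z)\le M_Q$. By Cauchy–Schwarz,
$$a(Z)\le\pi(Z)+\sqrt{\tau\pi(Z)}\le3\sqrt{\tau M_Q}.$$
For $k\in Z$, either $b_k\ge1/n$ or $a_k=b_k=0$. In both cases $\mathrm{kl}(a_k,b_k)\le a_k\log n+\pi_k$. Hence $\mathrm{KL}(a\|b)\le12\tau+3\sqrt{\tau M_Q}\log n$. Multiply by $n^s(\boldsymbol x^{t'})$ and sum over $s$. □

*Proof of theorem 3.1.* Lemma 3.2 has three consequences. At most $1+64n^2\log n$ steps cost $1/(64n)$ or more. No two consecutive steps have cost zero, so it suffices to count steps of positive cost. At most two iterates have $\chi=0$, since this means $\theta^0=\theta^1=\pi$.

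Every remaining step satisfies lemma 3.3 and has $\chi\ge n^{-4}$, because two different histogram entries differ by at least $n^{-2}$. Assign it to the class $(Q,\tau)$, where $\tau=2^{-i}/(16Q^2)$ for an integer $i\ge0$ and $\tau/2<\chi\le\tau$. There are $O(\log n)$ classes for each $Q\le n$.

Each step of class $(Q,\tau)$ costs at least $Q^2\max(\tau,M_Q)/(8n)$. Applying lemmas 3.2 and 3.4 to the first and last step of the class bounds its size by
$$2+\frac{8n^2}{Q^2}\left(12+3\log n\cdot\frac{\sqrt{\tau M_Q}}{\max(\tau,M_Q)}\right).$$
The last fraction is at most 1 and decays geometrically on both sides of $\tau=M_Q$. Its sum over $\tau$ is therefore $O(1)$. The classes with a given $Q$ thus contain $O(Q^{-2}n^2\log n)$ steps, and summing over $Q$ completes the proof. □

## 4. Constructing long runs

**Theorem 4.1.** *For every $\alpha\in[0,1)$ and all sufficiently large $n$, there are instances on 8-connected square grids with at most $n$ pixels, with seeds and nonnegative weights, that have*

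*(a) $O(\log n)$ bins and an $\alpha$-run of length $\Omega(n^2\log n)$;*

*(b) at most $K$ bins and an $\alpha$-run of length $\Omega(n^{2-16/(K+6)})$, for any fixed $K\ge5$.*

*The constants and the threshold on $n$ are absolute in (a) and depend only on $K$ in (b). Every step of these runs is certified and has a unique minimizer.*

The construction is a chain of counters. While one counter sweeps its range, it makes the counter below sweep back and forth many times. The edge weights drive this motion, and the term $D$ in (2) prevents the counters from jumping ahead. Each counter has a mirror image with opposite labels, which keeps the foreground area at $n/2$. The proof is completed in sec. 5.

### 4.1. Counters

A *counter* consists of disjoint nonempty sets of unconstrained pixels, called *bars* and numbered $1,\dots,b$, together with bins of its own. These bins contain exactly the pixels of the bars and some seeds. Each bin has equally many foreground and background seeds, and at least one of each.

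In *position* $z\in\{0,\dots,b\}$, bars $1,\dots,z$ are foreground and the others are background. A move from $\bar z$ to $z$ *crosses* the bars in
$$I(z,\bar z)=\{i:\min(z,\bar z)<i\le\max(z,\bar z)\}.$$

Let $c_{ik}$ be the number of pixels of bar $i$ in bin $k$, and let $u_k(z)$ be the foreground count of that bin. Define
$$\lambda_k(z)=\log\frac{u_k(z)}{n_k-u_k(z)},\qquad \psi(z)=\sum_kh_k(u_k(z)),$$
$$B(z,\bar z)=\psi(\bar z)-\psi(z)-\sum_k\lambda_k(\bar z)\,\big(u_k(z)-u_k(\bar z)\big).$$
Since $\lambda_k(z)=-h_k'(u_k(z))$, the function $B$ is the error of linearizing the concave terms at $\bar z$. To give a unit move the same price in both directions, put
$$\nu(z)=\psi(z)+\tfrac12\sum_{i\le z}\sum_kc_{ik}\big(\lambda_k(i)+\lambda_k(i-1)\big).$$
Direct substitution gives
$$C(z,\bar z):=B(z,\bar z)+\nu(z)-\nu(\bar z)=\sum_{i\in I(z,\bar z)}\phi_i+R(z,\bar z),\tag{6}$$
where
$$\phi_i=\tfrac12\sum_kc_{ik}\big(\lambda_k(i)-\lambda_k(i-1)\big)>0,\qquad R(z,\bar z)=\sum_{i\in I(z,\bar z)}\sum_kc_{ik}\,|\lambda_k(i^*)-\lambda_k(\bar z)|.\tag{7}$$
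Here $i^*$ is whichever of $i-1,i$ is nearer to $\bar z$. Thus $R$ is a nonnegative surcharge for long moves, and it vanishes when $|z-\bar z|\le1$.

The *mirror* of a counter is a copy with separate bins in which the two labels are exchanged. Since $h_k$ is symmetric, the mirror has the same functions $\psi$ and $B$.

### 4.2. Coupling the counters

Take counters on levels $j=0,\dots,L$, and index their quantities by $j$. Counter $j$ has $b_j=8m_j\rho_j$ bars, for integers $m_j\ge1$ and $\rho_j\ge2$. For $j\ge1$, the bars $4\rho_j,8\rho_j,\dots,4m_j\rho_j$ are its *switches*. Level 0 has no switches. Put
$$U_{-1}=0,\qquad U_j=2\sum_i\phi_{ji}+m_jU_{j-1}.$$
We call the system *stiff* if, for every level and all positions at distance $d=|z-\bar z|$,
$$R_j(z,\bar z)>0\ \text{ when } d\ge2,\qquad R_j(z,\bar z)\ge 3U_{j-1}\,d/\rho_j\ \text{ when } d>\rho_j.\tag{8}$$
Assume stiffness for the rest of this section. Let $c_0$ be the least positive value among all $\phi_{ji}$ and $R_j(z,\bar z)$, and set
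$$b_*=\sum_jb_j,\qquad\Lambda=\frac{c_0}{20b_*^2},\qquad\gamma=\frac{\Lambda}{2b_*}.$$

**The walk** A *state* is a vector of positions $\boldsymbol z=(z_0,\dots,z_L)$. Let $\sigma_j(z)$ count the switches among bars $1,\dots,z$ of level $j$. Each counter has a *target*. The target of counter $L$ is $\mathrm{tg}_L=b_L$. The target $\mathrm{tg}_{j-1}(z_j)$ of counter $j-1$ is $b_{j-1}$ if $\sigma_j(z_j)$ is odd, and 0 otherwise. The lowest counter that is not at its target is *active*.

The *walk* starts at $\boldsymbol z=\boldsymbol 0$. It repeatedly moves the active counter one unit toward its target, until no counter is active. Crossing a switch sends the target of the counter below to the opposite end. That counter then completes a sweep before the upper one moves again. So each sweep of counter $j$ causes $m_j$ sweeps of counter $j-1$, and the walk has at least $b_0m_1\cdots m_L$ moves. At all times, every counter above the active one has just crossed a switch in the direction of its target.

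**The driving energy** With $W_{-1}=0$, define recursively
$$f_{ji}=\phi_{ji}+\gamma+W_{j-1}\,[i\text{ is a switch}],\qquad \omega_j(z)=\sum_{i\le z}f_{ji},\qquad W_j=\omega_j(b_j).$$
Here $[\cdot]$ is the indicator of a condition. Since $\gamma\le\phi_{ji}$, we have $W_j\le U_j$.

Call position $z$ *open* if bar $z$ or bar $z+1$ is a switch. For $j\ge1$ let
$$H_j(v,z)=\big|\omega_{j-1}(\mathrm{tg}_{j-1}(z))-\omega_{j-1}(v)\big|+\Lambda\,[z\text{ is not open}]\,\big|\mathrm{tg}_{j-1}(z)-v\big| ,$$
and put
$$F(\boldsymbol z)=W_L-\omega_L(z_L)+\sum_{j=1}^LH_j(z_{j-1},z_j).$$
The first term of $H_j$ pulls counter $j-1$ toward its target. The second makes counter $j$ wait until it arrives.

**Lemma 4.2.** *Let $\bar{\boldsymbol z}$ be a non-final state of the walk. Among states with $|z_j-\bar z_j|\le\rho_j$ for all $j$, the function*
$$J(\boldsymbol z)=F(\boldsymbol z)-F(\bar{\boldsymbol z})+\sum_jC_j(z_j,\bar z_j)$$
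*has a unique minimizer $\boldsymbol z'$. It lies one or two moves further along the walk.*

The proof is in the Appendix.

**Making the coupling submodular** The function $F$ is not a cut function, because successive switches push in opposite directions. The mirrors repair this. Let
$$\Delta_{jl}(v)=H_j(v,l)-H_j(v,l-1).$$
This vanishes unless $l$ belongs to the *group* $\{l_0-1,l_0,l_0+1\}$ of some switch $l_0$. Let $\mathcal O_j$ be the union of the groups of the first, third, … switch, and let $\mathcal E_j$ be the union of the other groups.

For a switch $l_0\in\mathcal O_j$ and $f=f_{j-1,i}$, the difference $H_j(i,z)-H_j(i-1,z)$ takes the values
$$f+\Lambda,\quad f,\quad -f,\quad -f-\Lambda$$
at $z=l_0-2,\dots,l_0+1$. For a switch in $\mathcal E_j$ the signs are reversed. Hence
$$\Delta_{jl}\text{ is decreasing for }l\in\mathcal O_j\text{ and increasing for }l\in\mathcal E_j.\tag{9}$$

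Write $z_j^+$ for the position of counter $j$ and $z_j^-$ for that of its mirror. Define
$$\hat H_j=\sum_{\pm}\Big(H_j(z^\pm_{j-1},0)+\sum_{l\in\mathcal O_j}[z_j^\pm\ge l]\,\Delta_{jl}(z^\pm_{j-1})+\sum_{l\in\mathcal E_j}[z_j^\mp\ge l]\,\Delta_{jl}(z^\pm_{j-1})\Big),$$
$$\hat F(\boldsymbol z^+,\boldsymbol z^-)=\sum_\pm\big(W_L-\omega_L(z_L^\pm)\big)+\sum_{j=1}^L\hat H_j .$$

**Lemma 4.3.** *With $\bar{\boldsymbol z}$ and $\boldsymbol z'$ as in lemma 4.2, the unique minimizer of*
$$\hat J(\boldsymbol z^+,\boldsymbol z^-)=\hat F(\boldsymbol z^+,\boldsymbol z^-)-2F(\bar{\boldsymbol z})+\sum_{j,\pm}C_j(z_j^\pm,\bar z_j)$$
*over all pairs of states is $(\boldsymbol z',\boldsymbol z')$.*

This is also proved in the Appendix.

### 4.3. Embedding in the pixel grid

**Lemma 4.4.** *Consider a stiff system whose bars on level $j$ have $\ell_j$ pixels, where*
$$2\sum_{i\le\min(j+1,L)}b_i\le\ell_j\le\ell_L .$$
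*Suppose the bins of all counters and mirrors contain at most $8\ell_L^2$ pixels in total. Then for every $\alpha\in[0,1)$ there is an instance on the 8-connected $4\ell_L\times4\ell_L$ grid, with one additional bin, that has an $\alpha$-run of length at least $b_0m_1\cdots m_L/2$. Every step is certified and has a unique minimizer.*

*Proof.* **Layout.** Number the bars of all counters and mirrors $1,2,\dots$, level by level, so that successive bars of a counter or mirror get successive numbers. Bar number $e$ on level $j$ occupies the pixels
$$(i+e,\ i-e)\ \text{ if $j$ is even},\qquad (e+i+1,\ e-i)\ \text{ if $j$ is odd},\qquad i=1,\dots,\ell_j .$$
Put a foreground seed at $i=0$ and a background seed at $i=\ell_j+1$.

Bars on levels of equal parity lie on different parallel diagonals. Bars on levels of opposite parity use opposite colors of the checkerboard. So all these pixels are distinct. Each bar is a path in the grid, and successive bars touch. Moreover, any bar $e$ on an even level touches any bar $e'$ on an adjacent level, at the pixels $(e+e',e'-e)$ and $(e+e'+1,e'-e)$.

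The layout lies in $[1,2\ell_L+2]\times[-\ell_L,\ell_L]$, so it fits in the square. Place the seeds of the counters' and mirrors' bins on unused pixels. The end seeds and all remaining pixels form the additional bin. Their number is even, and we make half of them foreground seeds and half background seeds.

**Weights.** Suppose each bar $e$ has a uniform label $\xi_e$. Edges to its end seeds realize a term $a\xi_e$ of either sign, up to a constant. Since $2\xi\xi'=\xi+\xi'-|\xi-\xi'|$, nonnegative weights also realize $a\xi_e\xi_{e'}$ for touching bars whenever $a\le0$.

Call a segmentation *valid* if it puts every counter and mirror in some position. We choose weights so that, on valid segmentations,
$$P=\beta\hat F(\boldsymbol z^+,\boldsymbol z^-)+\sum_{j,\pm}\big(\beta\nu_j(z_j^\pm)-\psi_j(z_j^\pm)\big)+\text{const}.\tag{10}$$
To see that this is possible, expand (10) in the indicators $[z_j^\pm\ge i]$. Each indicator equals a bar label $\xi$ in a counter, and $1-\xi$ in a mirror. The only nonlinear terms are products from adjacent levels, with coefficients $\beta(\Delta_{jl}(i)-\Delta_{jl}(i-1))$. By (9), the coefficient is negative when the two superscripts agree and positive when they differ. In both cases the coefficient of $\xi\xi'$ is negative, as required.

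Next add $\Gamma\xi_{e+1}(1-\xi_e)$ for successive bars of a counter, and $\Gamma\xi_e(1-\xi_{e+1})$ for successive bars of a mirror. Finally, give weight $\Gamma'$ to the edges along each bar. These terms vanish on valid segmentations. Every bin has seeds of both labels, so $D\le n\log n$ everywhere. Choosing first $\Gamma$ and then $\Gamma'$ large enough therefore makes all minimizers of $\bar E$ and of $\bar E-\alpha h(n^1)$ valid, for every $\bar{\boldsymbol x}$.

**The run.** Let $\bar{\boldsymbol x}$ correspond to $(\bar{\boldsymbol z},\bar{\boldsymbol z})$, where $\bar{\boldsymbol z}$ is a non-final state of the walk. Its foreground area is $n/2$. For valid $\boldsymbol x$ we have
$$D(\boldsymbol x,\bar{\boldsymbol x})=\sum_{s,k}n^s_k\log\frac{n^s_k}{n^s_k(\bar{\boldsymbol x})}-\sum_sn^s\log\frac{n^s}{n/2}=\sum_{j,\pm}B_j(z_j^\pm,\bar z_j)-h(n^1)+h(n/2).$$
Combining this with (1), (2), (6) and (10) gives
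$$\bar E(\boldsymbol x)=\beta\hat J(\boldsymbol z^+,\boldsymbol z^-)+\alpha h(n^1)+\text{const}.$$
By lemma 4.3, the first term has the unique minimizer $(\boldsymbol z',\boldsymbol z')$. The corresponding segmentation $\boldsymbol x'$ has area $n/2$, so it also minimizes the second term. The step is therefore certified, its minimizer is unique, and
$$E(\boldsymbol x')\le\bar E(\boldsymbol x')<\bar E(\bar{\boldsymbol x})=E(\bar{\boldsymbol x}).$$
Started at $(\boldsymbol 0,\boldsymbol 0)$, the method follows the whole walk, at most two moves at a time. □

## 5. Choosing the counters

We now prove theorem 4.1 by exhibiting stiff systems.

**One bin per counter** Let $L\ge1$, and let $r\ge4$ be a power of two. Set
$$m_j=r^4,\qquad\rho_j=256r^j,\qquad b_j=8r^4\rho_j,\qquad\ell_j=4rb_j,\qquad\mu_j=2^{\min(j,L-j)}.$$
Counter $j$ has a single bin, with $A_j=b_L\ell_L/\mu_j$ seeds of each label. The factors $\mu_j$ shrink the middle levels, so that all levels together are only a constant times larger than one.

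Indeed, $b_j\ell_j\le A_j$ and $\sum_j1/\mu_j\le4$. The counters and mirrors thus use at most $6\sum_jA_j\le24b_L\ell_L\le2\ell_L^2$ pixels. Also $2\sum_{i\le j+1}b_i\le\frac83rb_j\le\ell_j$. Both size conditions of lemma 4.4 hold.

Put $\kappa_j=\ell_j^2/A_j=\kappa_0r^{2j}\mu_j$. Both label counts in the bin of counter $j$ stay in $[A_j,2A_j]$. A unit move therefore changes $\lambda$ by an amount between $\ell_j/A_j$ and $2\ell_j/A_j$. By (7),
$$\phi_{ji}\le\kappa_j,\qquad R_j(z,\bar z)\ge\kappa_j\,d(d-1)/2 .$$
Unrolling the recursion for $U$ gives
$$U_{j-1}\le\sum_{i<j}r^{4(j-1-i)}\,2b_i\kappa_i=16\rho_0\kappa_0r^{4j}\sum_{i<j}\frac{\mu_i}{r^i}\le32\rho_0\kappa_0r^{4j}\le\frac{\kappa_j\rho_j^2}{8}.\tag{11}$$
For $d>\rho_j$ we obtain $R_j\ge\kappa_j\rho_jd/2\ge4U_{j-1}d/\rho_j$. So the system is stiff.

Lemma 4.4 yields an image with $2^{30}r^{2L+10}$ pixels, $2L+3$ bins and a run of length at least $r^{4L+4}$. Fix $L=\lfloor(K-3)/2\rfloor$ and take the largest $r$ for which the image has at most $n$ pixels. Since
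$$\frac{4L+4}{2L+10}=2-\frac{16}{2L+10}\ge2-\frac{16}{K+6},$$
this proves part (b). Fixing $r=4$ and letting $L$ grow already gives $\Omega(n^2)$.

**Gaining the logarithm** A bin whose pixels almost all have one label charges a logarithmic price per pixel for changing that label. We use this to place the top-level switches closer together.

Let $r=4$, and let $G$ be the largest power of two not exceeding $L$. Keep $b_L$, $\ell_L$ and all lower levels. Replace $\rho_L$ and $m_L$ by $\rho'=\rho_L/G$ and $m'=Gm_L$.

Divide the top-level bars into $16m'=O(L)$ blocks of $\zeta=\rho'/2\ge2$ successive bars. Give each block a new bin with one seed of each label, and move half of the pixels of each of its bars into that bin. The other halves stay in the old bin, so $R_L>0$ still holds for $d\ge2$. Including the mirror, at most $4b_L$ seeds are added, so the size conditions remain true.

Put $c=\ell_L/2$. When $i$ bars of a block are foreground, its bin has
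$$\lambda^{(i)}=\log\frac{1+ic}{1+(\zeta-i)c}=-\lambda^{(\zeta-i)}.$$
If a move crosses the entire block, in either direction, this bin contributes to $R_L$ the amount
$$c\sum_{i=0}^{\zeta-1}\big(\lambda^{(i)}-\lambda^{(0)}\big)=c(\zeta-1)\log(1+\zeta c)\ge\frac{\zeta\ell_LL}{4},$$
where we used $\zeta c\ge\ell_L\ge4^L$. A move of length $d>\rho'=2\zeta$ crosses at least $\lfloor d/\zeta\rfloor-1\ge d/(3\zeta)$ entire blocks. Hence $R_L\ge d\ell_LL/12$.

The value $U_{L-1}$ is unchanged, and (11) with the old parameters gives $U_{L-1}\le2^{-14}\ell_L\rho_L$. Therefore
$$3U_{L-1}d/\rho'\le3\cdot2^{-14}G\ell_Ld\le R_L ,$$
and the modified system is stiff.

Its image has $2^{30}4^{2L+10}$ pixels, $O(L)$ bins and a run of length at least $G\,4^{4L+4}$, where $G>L/2$. Taking the largest $L$ for which the image has at most $n$ pixels proves part (a). □

**Stopping with a tolerance** Implementations often stop when the energy decrease becomes small. The same bounds settle this rule for EM.

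**Corollary 5.1.** *Let $1/n\le\varepsilon\le\sqrt n$. Over instances with at most $n$ pixels, the longest 0-run in which every step lowers $E$ by at least $\varepsilon$ has length $\Theta(n\log n/\varepsilon)$.*

*Proof.* Lemma 3.2 gives $(T-1)\varepsilon\le n\log n$.

Conversely, take an instance from part (a) with $n_0=\Theta(\sqrt{n/\varepsilon})$ pixels and $n_0^2\le n/(8\varepsilon)$. Each step of its run changes the histograms and preserves the area. By the case $Q=0$ in the proof of lemma 3.3, it lowers $E$ by at least $1/(2n_0)$.

Replace every pixel by a $c\times c$ block of the same color and seed status, where $c=\lfloor\sqrt{n/n_0}\rfloor$. Tie each block together with sufficiently large weights. For each old edge, put weight $c^2w_{pq}$ on one edge between the corresponding blocks. On labelings constant on blocks, $E$ and $D$ are multiplied by $c^2$. The run is thus preserved, and each step now gains at least $c^2/(2n_0)\ge n/(8n_0^2)\ge\varepsilon$. Its length is $\Omega(n_0^2\log n_0)=\Omega(n\log n/\varepsilon)$. □

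## 6. Conclusions and future work

With histogram models and general nonnegative weights, EM and every exact semi-global method with $\alpha<1$ take $\Theta(n^2\log n)$ iterations in the worst case. The one-step advantage proved in [13] therefore cannot be turned into a better order of worst-case convergence.

The lower bound is asymptotic. Its constants are very small, and it makes no prediction about photographs. We do not know whether it persists for contrast-sensitive weights with only a bounding box as input, or what the exact order is for a fixed number of bins. Our theorems also do not cover the variant in [13] that selects, from the parametric maxflow sequence, the labeling with the lowest value of $E$ rather than $\bar E$.

## Appendix: Proofs of lemmas 4.2 and 4.3

Fix a non-final state $\bar{\boldsymbol z}$ of the walk, and let $a$ be its active level. *Window $j$* consists of the positions within distance $\rho_j$ of $\bar z_j$, together with the bars between them. It has at most $2\rho_j$ successive bars, so it meets the group of at most one switch. For $j<a$ the counter is at an end, and the window meets no group. For $j>a$ the only switch in the window is the one just crossed.

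**Proof of lemma 4.2.** Let $\eta_j=+1$ if the target of counter $j$ at $\bar{\boldsymbol z}$ is $b_j$, and $\eta_j=-1$ otherwise. We make one exception: if window $a$ contains a switch between $\bar z_a$ and its target, reverse $\eta_{a-1}$. Call direction $\eta_j$ *forward*.

For $j\ge1$ and $z_j$ in its window, we claim that
$$\eta_{j-1}\Big(\omega_{j-1}(\mathrm{tg}_{j-1}(z_j))-\omega_{j-1}(\mathrm{tg}_{j-1}(\bar z_j))\Big)=\eta_jW_{j-1}\big(\sigma_j(z_j)-\sigma_j(\bar z_j)\big).\tag{12}$$
If no switch is crossed, both sides vanish. If a switch is crossed backward, both equal $-W_{j-1}$. A switch can be crossed forward only when $j=a$ and the exception applies, and then both sides equal $W_{j-1}$.

Let $y_j(\boldsymbol z)=\omega_j(\mathrm{tg}_j)-\omega_j(z_j)$, with the target evaluated at $\boldsymbol z$, and let $S_j=|y_j|-\eta_jy_j\ge0$. Write $\Pi$ for the sum of the terms of $F$ that carry the factor $\Lambda$. Then
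$$F=\sum_j(\eta_jy_j+S_j)+\Pi .$$
At $\bar{\boldsymbol z}$ every $S_j$ vanishes, since either $\eta_j$ points toward the target or $y_j=0$. Also $\Pi(\bar{\boldsymbol z})=0$, since the counters above $a$ are in open positions and those below $a$ are at their targets.

In $\sum_j\eta_j(y_j(\boldsymbol z)-y_j(\bar{\boldsymbol z}))$, identity (12) cancels the changes of target against the switch terms of the $f_{ji}$. What remains is $-(\phi_{ji}+\gamma)$ for each bar crossed forward and $+(\phi_{ji}+\gamma)$ for each bar crossed backward. Adding (6) gives
$$J(\boldsymbol z)=J_0(\boldsymbol z)-\gamma\sum_j\eta_j(z_j-\bar z_j),$$
$$J_0=\Pi+\sum_j(S_j+R_j)+2\sum_{(j,i)\text{ crossed backward}}\phi_{ji}.$$
Every term of $J_0$ is either zero or at least $\Lambda$. The term with $\gamma$ has absolute value at most $\Lambda/2$. Since $J(\bar{\boldsymbol z})=0$, a minimizer has $J_0=0$.

By (8), $J_0=0$ holds exactly when every counter stays put or moves one unit forward, $\Pi=0$, and all $S_j=0$. For such states, $J$ equals $-\gamma$ times the number of counters that move. It remains to see which counters can move.

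*Suppose a counter $j>a$ moves.* It enters a position that is not open, without changing the target of counter $j-1$. So $\Pi=0$ requires counter $j-1$ to arrive at that target. Counters above $a$ are more than one unit from both ends. Hence $j=a+1$, and counter $a$ makes the last move of its sweep.

*Suppose a counter $j<a$ moves.* It is then at neither end, so $z_{j+1}$ must be open. Positions within one unit of an end are not open, so $j=a-1$. This counter can move forward from its end only if $\eta_{a-1}$ was reversed. Then $S_{a-1}=0$ requires its target to have changed. Hence counter $a$ crosses a switch.

The two cases exclude each other, because the last bar of a sweep is not a switch. Conversely, moving counter $a$ alone gives $J_0=0$. So does moving it together with counter $a+1$ when it finishes a sweep and $a<L$, or together with counter $a-1$ when it crosses a switch. In each of these states, every counter that is away from its target has that target in its forward direction, and is either on the top level or directly below an open position.

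The minimizer is therefore unique. It moves counter $a$, and in the two special cases it also makes the following move of the walk. □

**Proof of lemma 4.3.** Suppose $z_j^+$ and $z_j^-$ both lie in window $j$. This window misses $\mathcal E_j$ or $\mathcal O_j$, and $[z_j^+\ge l]=[z_j^-\ge l]$ for every bar $l$ outside it. Consequently $\hat H_j$ equals, respectively,
$$\sum_\pm H_j(z^\pm_{j-1},z_j^\pm)\qquad\text{or}\qquad\sum_\pm H_j(z^\pm_{j-1},z_j^\mp),\tag{13}$$
for all positions on level $j-1$.

Take a minimizer of $\hat J$, and suppose that some position is outside its window. Choose one on the highest such level $j$; by symmetry, let it be $z_j^+$. Put $I=I(z_j^+,\bar z_j)$ and $d=|I|>\rho_j$. The set $I$ contains at most $d/(4\rho_j)+1\le5d/(4\rho_j)$ switches. Resetting $z_j^+$ to $\bar z_j$ has three effects.

- The term $C_j$ decreases by $\sum_{i\in I}\phi_{ji}+R_j$, where $R_j=R_j(z_j^+,\bar z_j)\ge c_0$.
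- For $j<L$, formula (13) applies to $\hat H_{j+1}$, so this term increases by at most $\sum_{i\in I}(f_{ji}+\Lambda)$. For $j=L$, the same bound holds for the term $W_L-\omega_L(z_L^+)$.
- For $j\ge1$, the term $\hat H_j$ increases by at most $\sum_{l\in I}\max_v|\Delta_{jl}(v)|$. A summand is at most $W_{j-1}$ if $l$ is a switch, and at most $\Lambda b_*$ otherwise.

By (8) and $W_{j-1}\le U_{j-1}$, the total change of $\hat J$ is at most
$$-R_j+\frac{5d}{2\rho_j}U_{j-1}+d(\gamma+\Lambda+\Lambda b_*)\le-\frac{R_j}{6}+3b_*^2\Lambda\le-\frac{c_0}6+\frac{3c_0}{20}<0 .$$
This contradicts minimality, so all positions lie in their windows.

Formula (13) now applies on every level. It matches the two positions on each level with the two positions on the next. Following these matchings from level 0 to level $L$ produces two states $\boldsymbol z^{(1)},\boldsymbol z^{(2)}$ inside the windows, with
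$$\hat J=J(\boldsymbol z^{(1)})+J(\boldsymbol z^{(2)}).$$
By lemma 4.2 this is at least $2J(\boldsymbol z')=\hat J(\boldsymbol z',\boldsymbol z')$, with equality only if $\boldsymbol z^{(1)}=\boldsymbol z^{(2)}=\boldsymbol z'$. Hence $\boldsymbol z^+=\boldsymbol z^-=\boldsymbol z'$. □
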